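\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\scap}{Cap}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

\title{\bf Covering Density, Cosine Measure, and Large Deviations of Gaussian Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine measure quantifies how well a conic frame covers all directions. Forstater and Strohmer showed that the cosine measure of $m$ normalized Gaussian vectors in $\R^n$ concentrates with exponentially small tails. We prove non-asymptotic tail bounds on a much finer scale, for all large $n$ and $m/n$, and find that the two tails behave very differently. Near the typical value we determine the lower tail to first order in the exponent. In the subexponential and exponential regimes we improve the upper tail from $e^{-cn}$ to $\exp(-mn/\log^C(m/n))$. This exponent is optimal up to a power of $\log m$, unless no frame at all has a slightly larger cosine measure. For $\log m\gg n\log n$ we find the exact doubly exponential rate.
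\end{abstract}

\section{Introduction}

A finite frame is called conic, or a positive spanning set, if every vector is a combination of its elements with non-negative coefficients. Such frames supply the search directions of direct search methods in derivative-free optimization. The guarantees for these methods depend on the cosine measure, which is the cosine of the largest angle between a direction and the frame vector closest to it~\cite{CSV}. Frames of maximal cosine measure are known only in special cases~\cite{DVZ}, so it is natural to ask how good a random frame is, and how likely it is to be better or worse than usual.

Forstater and Strohmer~\cite{FS} proved that the cosine measure of a normalized Gaussian frame is close to its first-order asymptotic value, except with probability $e^{-cn}$. We study deviations in terms of the density of the associated covering of the sphere by caps. This quantity is far more sensitive than the cosine measure itself, and it allows one statement for all growth rates of the number $m$ of vectors. A Gaussian frame is worse than usual as soon as a single large cap is empty. To be better than usual it must close a great many holes at once. We show that the cost of doing so is governed by the smaller of two quantities: the expected number of holes, and the number $mn$ of Gaussian entries.

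Section~\ref{sec:background} collects definitions, tools and earlier work. In Section~\ref{sec:tails} we state the main theorem, specialize it to three regimes, and prove the lower-tail estimates. Section~\ref{sec:upper} contains the main argument, the bound for the upper tail, followed by the proof of its sharpness. Elementary estimates for spherical caps are derived in the appendix.

\section{Mathematical Background}
\label{sec:background}

\subsection{Cosine Measure and Covering Density}

Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and write
\[
\scap_h(w):=\{u\in S^{n-1}:\ip uw\ge h\},\qquad A(h):=\sigma(\scap_h(w)).
\]
The measure $V(r)$ of a cap of angular radius $r$ satisfies the standard inequalities
\begin{equation}\label{eq:doubling}
V(r)\le r^{n-1},\qquad V(ar)\le a^{n-1}V(r)\quad(a\ge1).
\end{equation}

\begin{definition}[Cosine Measure and Covering Density]
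For a family $F=\{f_1,\dots,f_m\}$ of unit vectors in $\R^n$, set
\[
\cm F:=\min_{\|v\|=1}\max_{i}\ip{f_i}{v},\qquad \Theta(F):=mA(\cm F).
\]
\end{definition}

The caps $\scap_h(f_i)$ cover the sphere exactly when $h\le\cm F$. Thus $\Theta(F)$ is the density of the thinnest covering by equal caps with these centers, and
\[
\cm F\ge h\quad\Longleftrightarrow\quad\Theta(F)\le mA(h).
\]
The words ``upper tail'' and ``lower tail'' always refer to the cosine measure.

The letters $c,C$ denote positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. Numbered constants keep their values. Throughout, $n$ and $m/n$ are assumed to exceed a sufficiently large absolute constant.

\subsection{Gaussian Inequalities and Facet Counts}

We use three known results.

\begin{theorem}[Khatri--\v Sid\'ak Inequality \cite{Khatri,Sidak}]\label{thm:sidak}
Let $\gamma$ be a centered Gaussian measure on $\R^d$. If $S=\{x:|\ip ax|\le z\}$ is a symmetric slab and $K$ is a finite intersection of symmetric slabs, then $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$.
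\end{theorem}

In particular, if the slabs defining $K$ have measures $1-p_i\ge1/2$, then $\gamma(K)\ge\exp(-2\sum p_i)$. Moreover, conditioning on $K$ makes $|\ip ax|$ stochastically smaller, for every vector $a$.

\begin{theorem}[Gaussian Concentration \cite{Ledoux}]\label{thm:conc}
Let $z$ be a standard Gaussian vector and $r>0$. If $f$ is $1$-Lipschitz, then $\Pp\{f(z)\ge\E f(z)+r\}\le e^{-r^2/2}$. If $\Pp\{z\in\mathcal T\}\ge1/2$, then $\Pp\{\dist(z,\mathcal T)\ge r\}\le e^{-r^2/2}$.
\end{theorem}

The signed height of a facet of a polytope is the inner product of its outward unit normal with any of its points. Put $\kappa_a:=(\int_{-1}^1(1-x^2)^a\,dx)^{-1}$. Then $\kappa_a\asymp\sqrt a$ for $a\ge1$, and $-A'(x)=\kappa_{(n-3)/2}(1-x^2)^{(n-3)/2}$.

\begin{theorem}[Expected Number of Low Facets; see {\cite[Section~6]{BO}}]\label{thm:facets}
For the convex hull of $m_0>n$ independent uniform points on $S^{n-1}$, the expected number of facets of signed height at most $h$ is
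\[
2\binom{m_0}{n}\kappa_{(n^2-2n-1)/2}\int_{-1}^h(1-x^2)^{(n^2-2n-1)/2}(1-A(x))^{m_0-n}\,dx.
\]
\end{theorem}

\subsection{Previous Work on Random Frames and Coverings}

Building on the facet counts of Bonnet and O'Reilly~\cite{BO}, Forstater and Strohmer~\cite[Theorem~5.2]{FS} treat three regimes with $n\to\infty$ and $m/n\to\infty$. The cosine measure is asymptotic to $\sqrt{2\log(m/n)/n}$ if $\log m=o(n)$, to $\sqrt{1-e^{-2a}}$ if $\log m\sim an$, and to $1$ if $\log m\gg n$. They bound the probability of a fixed relative error by $Ce^{-cn}$ in the first two cases and by $Ce^{-cn\log m}$ in the third. Jones and McPartlon~\cite{JM} show that \emph{every} family of $m\ge16n$ unit vectors has cosine measure at most $(1+O(1/\log(m/n)))\sqrt{2\log(m/n)/n}$. In the subexponential regime the upper tail is therefore nontrivial only on a finer scale.

Earlier work on the scale of the covering density mainly concerns typical behavior and the lower tail. Janson~\cite{Janson} proved a Gumbel law in fixed dimension. B\"or\"oczky and Wintsche~\cite{BW} constructed coverings of density $O(n\log(1+nh^2))$ for $h\ge n^{-1/2}$, and B\"urgisser, Cucker and Lotz~\cite{BCL} bounded the probability that random caps fail to cover. When $m/n$ is fixed, the problem is known as the negative spherical perceptron. Montanari, Zhong and Zhou~\cite{MZZ} found the leading order of its threshold when first $n\to\infty$ and then $m/n\to\infty$. In our notation this threshold is the density $\frac n2\log\log(m/n)$. The recent preprints~\cite{OAI} give a formula for the limiting free energy at fixed $m/n$ and a sharp feasibility threshold at margin $-1$. We know of no earlier upper-tail bound near the threshold whose exponent approaches $mn$.

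Our proof borrows three ideas. Lemma~\ref{lem:plant} adapts the proof by Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ} of the spread lemma of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ}. Searching for many solutions at once in order to improve concentration is an idea of Subag~\cite{Subag}; Huang and Sellke~\cite{HS} obtain large deviations of quadratic speed for spherical spin glasses along these lines. Finally, the combination of Theorems~\ref{thm:sidak} and~\ref{thm:conc} is familiar from discrepancy theory, see Rothvoss~\cite{Rothvoss}.

\section{Tail Bounds for the Cosine Measure of Gaussian Frames}
\label{sec:tails}

\subsection{Large Deviations of the Covering Density}

Set
\[
\ell:=\log(m/n),\qquad\tau:=\sqrt{\min\{\ell,n\}},\qquad\omega:=n+\log\ell,
\]
and let $\theta_*=n\lambda$, where $\lambda>1$ is the solution of
\begin{equation}\label{eq:thetastar}
\lambda-\log\lambda=\log\tau+\frac{\log m}{n},\qquad\text{that is,}\qquad e^{\theta_*}=m(\tau\lambda)^n.
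\end{equation}
Since $\lambda/2\le\lambda-\log\lambda\le\lambda$, we have
\begin{equation}\label{eq:lambda}
\log\tau\le\lambda\le\log\ell+2\ell/n+1\le\ell/3.
\end{equation}
If $n\to\infty$ and $m/n\to\infty$, then $\theta_*\sim\log m+n\log\tau$ and $\omega=o(\theta_*)$.

Our main contribution is the second part of the following theorem.

\begin{theorem}[Large deviations of the cosine measure]\label{thm:main}
Let $g_1,\dots,g_m$ be independent $N(0,I_n)$ vectors and $u_i:=g_i/\|g_i\|$. Write
\[
\mu_{n,m}:=\cm\{u_1,\dots,u_m\},\qquad\Theta_{n,m}:=mA(\mu_{n,m}).
\]
There is an absolute constant $C$ such that the following hold whenever $n\ge C$, $m\ge Cn$ and $0\le s\le\theta_*/2$.
\begin{enumerate}
\item \textbf{Lower tail.}
\[
e^{-s-C\omega}\le\Pp\{\Theta_{n,m}\ge\theta_*+s\}\le e^{-s+C\omega}.
\]
\item \textbf{Upper tail.} If $s\ge C\omega$, then
\[
\Pp\{\Theta_{n,m}\le\theta_*-s\}\le\exp\Bigl(-\min\Bigl\{e^{s-C\omega},\ \frac{mn}{\log^C(m/n)}\Bigr\}\Bigr).
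\]
\item \textbf{Sharpness of the upper tail.} If $s\le\log m-C\omega$, then
\[
\Pp\{\Theta_{n,m}\le\theta_*-s\}\ge\exp(-e^{s+C\omega}).
\]
If some family $F$ of $m$ unit vectors has $\Theta(F)\le\theta_*-s-n$, then
\[
\Pp\{\Theta_{n,m}\le\theta_*-s\}\ge\exp(-2mn\log m).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:regimes}
Let $n\to\infty$ and $m/n\to\infty$, and fix $0<\eps\le1/2$. Then
\[
\log\Pp\{\Theta_{n,m}\ge(1+\eps)\theta_*\}\sim-\eps\theta_*,
\]
and $p:=\Pp\{\Theta_{n,m}\le(1-\eps)\theta_*\}$ behaves as follows.
\begin{enumerate}
\item \textbf{Subexponential regime.} If $\log m=o(n)$, then $\theta_*\sim\frac n2\log\log(m/n)$, and eventually $p\le\exp(-mn/\log^C(m/n))$.
\item \textbf{Exponential regime.} If $\log m\asymp n$, then $\theta_*\sim\frac n2\log n$, and the same bound holds.
\item \textbf{Strongly superexponential regime.} If $\log m/(n\log n)\to\infty$, then $\theta_*\sim\log m$ and $p=\exp(-m^{\eps+o(1)})$.
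\end{enumerate}
\end{corollary}

\begin{proof}
Take $s=\eps\theta_*$ and recall that $\omega=o(\theta_*)$. In the first two regimes $\log m=o(\theta_*)$, so the minimum in Theorem~\ref{thm:main}(2) is eventually its second term. In the third regime the minimum is $m^{\eps+o(1)}$, and the first bound of Theorem~\ref{thm:main}(3) applies.
\end{proof}

These results contain and strengthen \cite[Theorem~5.2]{FS}. Outside an event of probability $e^{-\theta_*/3}$, where $\theta_*/n\to\infty$, we have $|\Theta_{n,m}-\theta_*|\le\theta_*/2$. By Lemma~\ref{lem:caps} below this gives
\[
\frac{n-1}{2}\log\frac1{1-\mu_{n,m}^2}=\log\frac mn-\log(\tau\lambda)+O(1),
\]
which yields the three limits in~\cite{FS}, since $\log(\tau\lambda)=O(\log\ell)$. In the subexponential regime, changing $\Theta_{n,m}$ by a constant factor changes $\mu_{n,m}$ only by a factor $1+O(1/\ell)$. When $\log m\gg n$, Lemma~\ref{lem:first} below improves the bound $Ce^{-cn\log m}$ for $\Pp\{\mu_{n,m}<1-\eps\}$ to $\exp(-m^{1-o(1)})$.

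We do not determine the best power of the logarithm in Theorem~\ref{thm:main}(2). There is little room left, however. If the second term of the minimum could be replaced by $3mn\log m$, then Theorem~\ref{thm:main}(3) would show that every covering by $m=e^{an}$ equal caps, with $a>0$ fixed, has density at least $(\frac12-o(1))n\log n$. To our knowledge, whether this is true is an open problem.

\subsection{Intersections of Spherical Caps}

Call a height $h$ \emph{admissible} if $\theta_*/3\le mA(h)\le3\theta_*$. By \eqref{eq:lambda}, such a height satisfies $\ell/2\le\log(1/A(h))\le\ell$. Let $\psi_h(\phi)$ be the measure of the intersection of two caps of height $h$ whose centers make the angle $\phi$, and put $T_h:=\sqrt n\,h/\sqrt{1-h^2}$. The next lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:caps}
For $n^{-1/2}\le h<1$,
\begin{equation}\label{eq:cap}
A(h)\asymp\frac{(1-h^2)^{(n-1)/2}}{\sqrt n\,h},\qquad-\frac{A'(h)}{A(h)}\asymp\frac{nh}{1-h^2},
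\end{equation}
and, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:psi}
\psi_h(\phi)\le A(h)\exp\Bigl(-\frac{n-2}{2n}T_h^2\tan^2\frac\phi2\Bigr),\qquad\psi_h(\phi)\le A(h)e^{-c_0T_h\phi}.
\end{equation}
If $h$ is admissible, then $\sqrt n\,h\asymp\tau$, $\log(T_h\lambda)\le C\ell$ and $(T_h\lambda)^{-(n-1)}\le e^{-\theta_*+C\omega}$.
\end{lemma}

Each of our second moment estimates uses the following bound on the contribution of nearby pairs.

\begin{lemma}\label{lem:near}
Let $h$ be admissible, $m\le m'\le2m$ and $\beta\ge1$. Let $\phi$ be a random angle with $\Pp\{\phi\le r\}\le(\beta r)^{d-1}$ for all $r>0$, where $d$ is an integer in $[n-n/\ell,n]$. Then
\[
\E\bigl[e^{m'\psi_h(\phi)}\mathbf 1\{c_0T_h\phi\le\beta\lambda\}\bigr]\le\exp\bigl(m'A(h)-\theta_*+C_\beta\,\omega\bigr),
\]
where $C_\beta$ depends only on $\beta$. Moreover, $m'\psi_h(\phi)\le n/100$ whenever $c_0T_h\phi\ge\lambda$.
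\end{lemma}

\begin{proof}
Constants in this proof may depend on $\beta$. Write $T=T_h$, $X=c_0T\phi$, $N=d-1$ and $\vartheta=m'A(h)\in[n\lambda/3,6n\lambda]$. By \eqref{eq:psi}, $m'\psi_h(\phi)\le\vartheta e^{-X}$. This proves the last assertion, because $\lambda$ is large.

We have $\Pp\{X\le x\}\le(Cx/T)^N$, and $e^{-x}\le1-x/2$ on $[0,1]$. The range $X\le1$ therefore contributes at most
\[
e^\vartheta\,\E e^{-\vartheta X/2}\le e^\vartheta N!\Bigl(\frac{C}{T\vartheta}\Bigr)^N\le e^\vartheta\Bigl(\frac C{T\lambda}\Bigr)^N.
\]
The range $1<X\le\beta\lambda$ contributes at most $e^{\vartheta/2}(C\lambda/T)^N$. This obeys the same bound, since $\lambda^{2N}e^{-\vartheta/2}\le(\lambda^2e^{-\lambda/6})^N\le C^N$. Finally, Lemma~\ref{lem:caps} gives $(T\lambda)^{-N}=(T\lambda)^{n-d}(T\lambda)^{-(n-1)}\le e^{-\theta_*+C\omega}$.
\end{proof}

\subsection{The Lower Tail}

\begin{lemma}\label{lem:first}
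Let $\theta=mA(h)\in[\theta_*/3,m/2]$ and $m/2\le m_0\le m$. The expected number of facets of $\operatorname{conv}\{u_1,\dots,u_{m_0}\}$ of signed height at most $h$ is at most
\[
(C\theta/\theta_*)^n\,e^{\theta_*-m_0A(h)}.
\]
The same quantity bounds $\Pp\{\mu_{n,m_0}\le h\}$.
\end{lemma}

\begin{proof}
For $x\le h$ we have $(1-x^2)^{(n-1)/2}\le C\tau A(x)$. If $x\ge n^{-1/2}$ this follows from Lemma~\ref{lem:caps}, as $\sqrt n\,h\le C\tau$; otherwise $A(x)\ge c$. In Theorem~\ref{thm:facets}, write $n^2-2n-1=(n-3)+(n-1)(n-2)$ and substitute $a=A(x)$. Since $m_0A(h)\ge2n$, the expectation is at most
\[
\Bigl(\frac{C\tau m_0}n\Bigr)^n\int_{A(h)}^\infty a^{n-2}e^{-m_0a}\,da\le m\Bigl(\frac{C\tau\theta}n\Bigr)^ne^{-m_0A(h)}.
\]
Now use \eqref{eq:thetastar}. For the last statement, note that $h\ge0$. If all facets have height greater than $h$, the polytope contains a centered ball of radius greater than $h$, and hence $\mu_{n,m_0}>h$.
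\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Choose $h$ with $mA=\theta_*+s$, where $A=A(h)$. The upper bound is Lemma~\ref{lem:first} with $m_0=m$. For the lower bound, let $Z$ be the $\sigma$-measure of the set left uncovered by the caps $\scap_h(u_i)$, and let $\phi$ be the angle between two independent uniform points. With $m'=m/(1-A)^2$ we have $m'A\le\theta_*+s+n$, so Lemma~\ref{lem:near} gives
\[
\frac{\E Z^2}{(\E Z)^2}=\E\Bigl(\frac{1-2A+\psi_h(\phi)}{(1-A)^2}\Bigr)^m\le\E e^{m'\psi_h(\phi)}\le e^{n/100}+e^{s+C\omega}.
\]
The claim follows from $\Pp\{\mu_{n,m}<h\}\ge\Pp\{Z>0\}\ge(\E Z)^2/\E Z^2$.
\end{proof}

\section{The Upper Tail}
\label{sec:upper}

\subsection{A Planting Inequality}

A second moment bound usually shows that some solution exists with moderate probability. The next lemma shows that an \emph{approximate} solution exists with overwhelming probability. Its proof uses the posterior resampling of~\cite{MNSZ}.

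\begin{lemma}\label{lem:plant}
Let $X=(X_i)$ be a finite family of independent random vectors with laws $P_i$, and let $\Pi$ be a probability measure on a Borel set $\mathcal W$ in a Euclidean space. For $W\in\mathcal W$, let $E_i(W)$ be sets, depending measurably on $W$, with $P_i(E_i(W))\le\eps\le1/10$. Let $\mathcal E$ be an event determined by $X$ on which
\[
\#\{i:X_i\in E_i(W)\}\ge z\qquad\text{for every }W\in\mathcal W.
\]
Then
\[
\Pp(\mathcal E)\le e^{-\eps z/4}\Bigl[\iint\exp\Bigl((1+4\eps)\sum_iP_i\bigl(E_i(W)\cap E_i(W')\bigr)\Bigr)d\Pi(W)\,d\Pi(W')\Bigr]^{1/2}.
\]
\end{lemma}

\begin{proof}
Draw $W\sim\Pi$ independently of $X$. Put $Y_i=X_i$ if $X_i\notin E_i(W)$, and otherwise draw $Y_i$ afresh from $P_i$ conditioned on the complement of $E_i(W)$. Given $W$, the density of $Y$ with respect to $\bigotimes P_i$ is
\[
\Lambda_W(y)=\prod_i\frac{\mathbf 1\{y_i\notin E_i(W)\}}{1-P_i(E_i(W))}.
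\]
Its unconditional density is $Z=\int\Lambda_W\,d\Pi(W)$, so $\E[1/Z(Y)]\le1$.

Given $(X,W,Y)$, draw $W'$ from $\Lambda_{W'}(Y)\,d\Pi(W')/Z(Y)$. Almost surely $Y_i\notin E_i(W')$ for all $i$. Thus $X_i\in E_i(W')$ forces $X_i\ne Y_i$, and therefore $X_i\in E_i(W)$. It follows that $N:=\#\{i:X_i\in E_i(W)\cap E_i(W')\}$ is at least $z$ on $\mathcal E$. By Cauchy--Schwarz,
\[
(1+\eps)^{z/2}\,\Pp(\mathcal E)\le\E(1+\eps)^{N/2}\le\bigl(\E[Z(Y)(1+\eps)^N]\bigr)^{1/2}.
\]
The last expectation equals $\E[\Lambda_{W'}(Y)(1+\eps)^N]$, where now $W'\sim\Pi$ is independent of $(X,W,Y)$. Given $W$ and $W'$, it factorizes over $i$. If $p,p',r$ are the $P_i$-measures of $E_i(W)$, $E_i(W')$ and their intersection, the $i$th factor is
\[
\frac{1-p-p'+r}{(1-p)(1-p')}\,(1+\eps r)\le\exp\Bigl(\frac r{(1-\eps)^2}+\eps r\Bigr)\le e^{(1+4\eps)r}.
\]
Since $1+\eps\ge e^{\eps/2}$, the lemma follows.
\end{proof}

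Theorem~\ref{thm:main}(2) is the combination of Theorems~\ref{thm:few} and~\ref{thm:many} below.

\subsection{Frames with Few Vectors}

\begin{theorem}\label{thm:few}
There are absolute constants $C_0,C_1,C\ge1$ such that, if $n\ge\ell^{C_0}$, then
\[
\Pp\{\Theta_{n,m}\le\theta_*-C_1n\}\le\exp(-mn/\ell^C).
\]
\end{theorem}

Let $G$ be the matrix with rows $g_i$. We will expose most of its columns, and show that each remaining column, on its own, creates an uncovered direction except with probability $\exp(-m/\ell^C)$. The remaining columns are independent, and this supplies the factor $n$. The main difficulty is that the exposed block can be assumed to have only those properties that fail with probability $\exp(-mn/\ell^C)$.

\begin{proof}
Choose $h$ with $mA(h)=\theta_*-C_1n$. This height is admissible, and $t:=\sqrt n\,h\asymp\sqrt\ell$ is large. Define
\begin{gather*}
\eps:=t^{-1/2},\qquad\delta:=t^{-8},\qquad L:=7\sqrt{\log t},\qquad M:=16L,\qquad\eta:=L/t,\\
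t_0:=t-\frac{L^2}{4t},\qquad t_1:=t-\frac\eps t,\qquad D:=\lfloor\delta n\rfloor,\qquad d:=n-D,\qquad k:=\Bigl\lfloor\frac m{nt^{C_2}}\Bigr\rfloor.
\end{gather*}
The constants $C_1$ and $C_2$ are chosen in the course of the proof. The constant $C_0$ is chosen after them, so that $n$ exceeds every fixed power of $t$ that occurs. Note that $e^{LM}$ is such a power, that $k\ge1$, and that $\lambda\le C\log t$ and $\omega\le2n$. By \eqref{eq:cap},
\begin{equation}\label{eq:basic}
e^{-t^2/2}\le CtA(h)\le t^2n/m.
\end{equation}
Let $G_0$ consist of the first $d$ columns of $G$, and let $a_i\in\R^d$ be its rows.

\step{Step 1: rotating the frame.}
Call $\xi\in\R^m$ \emph{tame} if $\|\xi\|_\infty\le4t$ and $\sum_ie^{\xi_i^2/16}\le4m$. Call it \emph{blocking} for $G_0$ if it is tame and
\begin{equation}\label{eq:block}
\max_i\bigl(\ip{a_i}x+\eta\xi_i\bigr)\ge t\,\|(x,\eta)\|\qquad\text{for all }x\in\R^d.
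\end{equation}
Let $\mathcal E_1$ be the event that $\|a_i\|\le\sqrt n+1$ for all $i$ and each of the last $D$ columns of $G$ is blocking. We claim that
\begin{equation}\label{eq:rotate}
\Pp\{\mu_{n,m}\ge h\}\le C^me^{nD}\,\Pp(\mathcal E_1).
\end{equation}

Let $\mathcal E_0$ be the event that $\mu_{n,m}\ge h$ and $\sqrt n\le\|g_i\|\le\sqrt n+1$ for all $i$. Norms and directions are independent, so $\Pp(\mathcal E_0)\ge c^m\Pp\{\mu_{n,m}\ge h\}$. On $\mathcal E_0$ we have $\max_i\ip{g_i}v\ge t\|v\|$ for every $v$, so each of the last $D$ columns satisfies \eqref{eq:block}.

Fix $G\in\mathcal E_0$ and a subspace $U$ of dimension at least $d$, and let $z\sim N(0,I_U/n)$. Each $\ip{g_i}z$ has variance at most $1.01$. By Theorem~\ref{thm:sidak} and \eqref{eq:basic}, the event $\|Gz\|_\infty\le2t$ has probability at least $\exp(-4me^{-t^2})\ge e^{-n/100}$. Conditionally on this event, $\sum_i\exp(\ip{g_i}z^2/4)$ has mean at most $2m$, again by Theorem~\ref{thm:sidak}, so it is at most $4m$ with probability at least $1/2$. Also $\Pp\{\|z\|<1/2\}\le e^{-n/20}$. Hence $Gz/\|z\|$ is tame with probability at least $\frac12e^{-n/100}-e^{-n/20}\ge e^{-n}$.

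Generate the last $D$ columns of an independent Haar orthogonal matrix $O$ one at a time. By the last paragraph, the last $D$ columns of $GO$ are all tame with probability at least $e^{-nD}$. Both $\mathcal E_0$ and the law of $G$ are invariant under $G\mapsto GO$, so \eqref{eq:rotate} follows.

\step{Step 2: overlaps of many candidate directions.}
Let $\gamma:=N(0,\frac{1-\eta^2}nI_d)$ and
\[
\mathcal S:=\{x\in\R^d:|\,\|x\|^2+\eta^2-1|\le t^{-3}\}.
\]
Then $\gamma(\mathcal S^c)\le2e^{-cn/t^6}$. Put $m':=(1+10\eps)m$. For $x,x'\in\mathcal S$ and $g\sim N(0,I_n)$, define
\[
q(x,x'):=\Pp\{\ip g{(x,\eta)}>t_1,\ \ip g{(x',\eta)}>t_1\},
\]
where $\R^{d+1}$ is regarded as a subspace of $\R^n$. We claim that every probability measure $\pi$ on $\mathcal S$ with $\pi\le2e^{\delta n}\gamma$ satisfies
\begin{equation}\label{eq:pair}
\int e^{m'q(x,x')}\,d\pi(x')\le\exp(t^Cn^2/m)\qquad(x\in\mathcal S).
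\end{equation}

Let $\phi$ be the angle between $(x,\eta)$ and $(x',\eta)$, and let $h':=(1-2\eps/t^2)h$. By \eqref{eq:cap}, $A(h')\le(1+C\eps)A(h)$. So $h'$ is admissible and $m'A(h')\le\theta_*-(C_1-1)n$. If $\|g\|\le(1+t^{-3})\sqrt n$ and $\ip g{(x,\eta)}>t_1$, then $g/\|g\|$ lies in the cap of height $h'$ around the direction of $(x,\eta)$. Therefore
\[
m'q(x,x')\le m'\psi_{h'}(\phi)+m'e^{-cn/t^6}\le m'\psi_{h'}(\phi)+1/m.
\]
We split the integral into four parts, using $T_{h'}^2\ge t^2-1$ and $\|x\|\le1$.
\begin{enumerate}
\item If $\cos\phi\le3\eta^2$, then $\tan^2(\phi/2)\ge1-6\eta^2$. By \eqref{eq:psi} and \eqref{eq:basic}, $\psi_{h'}(\phi)\le t^CA(h')e^{-t^2/2}$ and $m'q(x,x')\le t^Cn^2/m$.
\item If $3\eta^2<\cos\phi\le1/2$, then $\ip x{x'}\ge\eta^2$. This has $\gamma$-measure at most $e^{-n\eta^4/2}$, while $m'\psi_{h'}(\phi)\le\theta_*e^{-ct}\le\delta n$.
\item If $\cos\phi>1/2$ and $c_0T_{h'}\phi\ge\lambda$, then $\ip x{x'}\ge1/3$. This has $\gamma$-measure at most $e^{-n/18}$, while $m'\psi_{h'}(\phi)\le n/100$.
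\item It remains to consider $c_0T_{h'}\phi<\lambda$. If $\phi\le r$, then $x/\|x\|$ and $x'/\|x'\|$ are at distance at most $4r$. So $\gamma\{x':\phi\le r\}\le(7r)^{d-1}$ by \eqref{eq:doubling}. Lemma~\ref{lem:near} with $\beta=7$ bounds the $\gamma$-integral over this part by $e^{-C_1n+Cn}$. We fix $C_1$ so that this is at most $e^{-n}$.
\end{enumerate}
Each of the last three parts thus contributes at most $e^{-\delta n}\le1/m$ to the $\pi$-integral. This proves \eqref{eq:pair}.

For $W=(x_1,\dots,x_k)\in\mathcal S^k$, set
\[
\Psi(W):=\int_{\mathcal S}\exp\Bigl(m'\sum_{j}q(x,x_j)\Bigr)d\gamma(x),\qquad\mathcal W_0:=\{W\in\mathcal S^k:\Psi(W)\le e^{\delta n}\}.
\]
The set $\mathcal W_0$ is deterministic. By \eqref{eq:pair}, $\int\Psi\,d\pi^k\le\exp(t^{C-C_2}n)$. For $C_2$ large, Markov's inequality gives
\begin{equation}\label{eq:W0}
\pi^k(\mathcal W_0)\ge3/4\qquad\text{for every $\pi$ as above.}
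\end{equation}

\step{Step 3: the exposed block is close to a typical matrix.}
Let $\gamma_1=N(0,1)$. For a matrix $B\in\R^{m\times d}$ with rows $b_i$, define the half-lines
\[
H_i(x):=\{y\in\R:\ip{b_i}x+\eta y>t_1\},\qquad H_i(W):=\bigcup_{j\le k}H_i(x_j),
\]
and put $\Omega_B(W,W'):=\sum_i\min\{\eps,\gamma_1(H_i(W)\cap H_i(W'))\}$. Call $B$ \emph{typical} if
\begin{equation}\label{eq:typical}
\int_{\mathcal W_0}\int_{\mathcal S^k}e^{(1+6\eps)\Omega_B(W,W')}\,d\gamma^k(W')\,d\gamma^k(W)\le2e^{\delta nk}.
\end{equation}
For $0\le y\le\eps$ we have $e^{(1+6\eps)y}\le1+(1+10\eps)y$. If $B$ is standard Gaussian, independence of the rows and a union bound therefore give
\[
\E\,e^{(1+6\eps)\Omega_B(W,W')}\le\exp\Bigl(m'\sum_{j,j'}q(x_j,x'_{j'})\Bigr).
\]
So the left side of \eqref{eq:typical} has mean at most $\int_{\mathcal W_0}\Psi^k\,d\gamma^k\le e^{\delta nk}$, and $B$ is typical with probability at least $1/2$.

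Set $\rho^2:=t^{-6}e^{-LM}mn$. By Theorem~\ref{thm:conc}, except with probability $e^{-\rho^2/2}$, the block $G_0$ is within Frobenius distance $\rho$ of a typical matrix $B$. In Steps 4--6 we fix such $G_0$ and $B$, with $\|a_i\|\le\sqrt n+1$ for all $i$, and show that for $\xi\sim N(0,I_m)$,
\begin{equation}\label{eq:column}
\Pp\{\xi\text{ is blocking for }G_0\}\le e^{-\delta nk}.
\end{equation}

\step{Step 4: a convex set that absorbs the exceptional rows.}
The set $I_0:=\{i:\|a_i-b_i\|>t^{-3}\sqrt n\}$ has at most $e^{-LM}m$ elements. Condition on the set $I_1:=\{i:\xi_i>M\}$ and on the values of $\xi$ there. We may assume that these values are at most $4t$ and that $\sum_{i\in I_1}e^{\xi_i^2/16}\le4m$, since otherwise $\xi$ is not tame. Put $I:=I_0\cup I_1$, and let $y_i:=\max\{\xi_i,M\}$ for $i\in I$ and $y_i:=0$ otherwise. The $y_i$ are determined by the conditioning. As $L\xi_i\le\xi_i^2/16$ on $I_1$, they satisfy
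\[
0\le y_i\le4t,\qquad\sum_ie^{Ly_i}\le6m.
\]
Define
\[
K:=\bigl\{x\in\R^d:\ |\ip{a_i}x|\le t_0-\eta y_i\text{ for all }i,\quad|\ip{a_i-b_i}x|\le2t^{-2}\text{ for }i\notin I\bigr\}.
\]
Here $t_0-\eta y_i\ge t_0-4L\ge t/2$. Under $\gamma$, the variance of $\ip{a_i}x$ is at most $(1-\eta^2)(1+n^{-1/2})^2$, and
\[
\frac{(t_0-\eta y_i)^2}{(1-\eta^2)(1+n^{-1/2})^2}\ge\frac{(t_0^2-2Ly_i)(1+\eta^2)}{(1+n^{-1/2})^2}\ge t^2+\frac{L^2}2-2Ly_i-1.
\]
By \eqref{eq:basic}, the measures of the complements of the slabs defining $K$ add up to at most
\[
4e^{-t^2/2}t^{-12}\sum_ie^{Ly_i}+2me^{-2t^2}\le\delta n/2.
\]
Projecting $x$ onto a subspace only decreases the variances. Theorem~\ref{thm:sidak} thus gives, for every subspace $U\subseteq\R^d$ with orthogonal projection $P_U$,
\begin{equation}\label{eq:K}
\gamma\{x:P_Ux\in K\}\ge e^{-\delta n}.
\end{equation}

For a set $J$ of indices let $U_J:=\{a_i:i\in J\}^\perp$, and define
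\[
K':=\bigl\{x\in K\cap\mathcal S:\ \dist(x,K\cap U_J)\le4t^{-2}\text{ whenever }|J|\le t\delta n\bigr\}.
\]
For fixed $J$, this distance is at most $\|x-P_{U_J}x\|+\dist(P_{U_J}x,K\cap U_J)$. Both terms are $1$-Lipschitz in $x$. The first has mean at most $\sqrt{t\delta}$. The second vanishes with probability at least $e^{-\delta n}$ by \eqref{eq:K}, so its mean is at most $\sqrt{2\delta}$ by Theorem~\ref{thm:conc}. Each term therefore exceeds $2t^{-2}$ with probability at most $e^{-n/(2t^4)}$.

The number of sets $J$ is at most $(em/(t\delta n))^{t\delta n}\le e^{Cn/t^5}$. Together with the bound on $\gamma(\mathcal S^c)$, this shows that $\gamma(K\setminus K')\le\frac12e^{-\delta n}\le\frac12\gamma(K)$. Hence $\pi:=\gamma(\,\cdot\mid K')$ satisfies
\begin{equation}\label{eq:pi}
\pi\le2\gamma(\,\cdot\mid K)\le2e^{\delta n}\gamma.
\end{equation}

\step{Step 5: repairing a small number of violated constraints.}
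We claim that if $\xi$ is blocking, then for every $x\in K'$ the set
\[
J(x):=\{i\notin I:\xi_i\in H_i(x)\}
\]
has more than $t\delta n$ elements. Suppose not. Choose $x^*\in K\cap U_{J(x)}$ with $\|x-x^*\|\le4t^{-2}$, and put
\[
\tilde x:=(1-1/t)\,x+x^*/t\in K.
\]
For $i\in I$, the definition of $K$ gives $\ip{a_i}{\tilde x}+\eta\xi_i\le t_0$. For $i\in J(x)$ we have $\ip{a_i}{x^*}=0$ and $\xi_i\le M$, so
\[
\ip{a_i}{\tilde x}+\eta\xi_i\le t-1+\eta M\le t_0.
\]
For every other $i$ we have $\ip{a_i}x+\eta\xi_i\le t_1+2t^{-2}$ and $\ip{a_i}{x^*}+\eta\xi_i\le t_1+\eta M$. Taking the convex combination,
\[
\ip{a_i}{\tilde x}+\eta\xi_i\le t_1+\frac{2+LM}{t^2}\le t-\frac\eps{2t}.
\]
Thus the left side of \eqref{eq:block} at $\tilde x$ is at most $t-\frac12t^{-3/2}$. Since $x\in\mathcal S$ and $\|\tilde x-x\|\le4t^{-3}$, the right side is at least $t-5t^{-2}$. This contradiction proves the claim.

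\step{Step 6: planting in a single column.}
We have $J(x)\subseteq N(x):=\{i\notin I:\ip{b_i}x>t_1-\eta M\}$, and $N(x)$ does not depend on the unexposed entries of $\xi$. For $i\notin I$, $\|b_i\|\le(1+2t^{-3})\sqrt n$. By \eqref{eq:pi}, Theorem~\ref{thm:sidak} and \eqref{eq:basic},
\[
\pi\{x:i\in N(x)\}\le2\gamma\{|\ip{b_i}x|>t_1-\eta M\}\le Ce^{LM}e^{-t^2/2}\le t^Cn/m.
\]
Under $\pi^k$, the sum $\sum_{j<j'}|N(x_j)\cap N(x_{j'})|$ therefore has mean at most $t^Ck^2n^2/m$. This is at most $\delta nk/4$ for $C_2$ large, and we now fix $C_2$.

Let $\mathcal W$ be the set of tuples in $\mathcal W_0\cap(K')^k$ for which the sum is at most $\delta nk$. By \eqref{eq:W0} and Markov's inequality, $\pi^k(\mathcal W)\ge1/2$. Hence $\Pi:=\pi^k(\,\cdot\mid\mathcal W)$ satisfies $\Pi\le e^{2\delta nk}\gamma^k$. If $\xi$ is blocking, then Step~5 gives, for every $W\in\mathcal W$,
\[
\#\{i\notin I:\xi_i\in H_i(W)\}=\Bigl|\bigcup_jJ(x_j)\Bigr|\ge(t-1)\delta nk.
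\]

The entries $\xi_i$ with $i\notin I$ are independent, with law $P:=\gamma_1(\,\cdot\mid(-\infty,M])\le(1+\eps)\gamma_1$. For $x\in K$ and $i\notin I$ we have $\ip{b_i}x\le t_0+2t^{-2}$, so $H_i(x)\subseteq(L/5,\infty)$. Consequently, for $W,W'\in\mathcal W$, we have $\gamma_1(H_i(W))\le e^{-L^2/50}\le\eps/2$, $P(H_i(W))\le\eps$, and
\[
(1+4\eps)\sum_{i\notin I}P\bigl(H_i(W)\cap H_i(W')\bigr)\le(1+6\eps)\,\Omega_B(W,W').
\]
By Lemma~\ref{lem:plant} and \eqref{eq:typical}, the conditional probability that $\xi$ is blocking is at most
\[
e^{-\eps(t-1)\delta nk/4}\bigl(2e^{5\delta nk}\bigr)^{1/2}\le e^{-\delta nk},
\]
because $\eps t=\sqrt t$ is large. This proves \eqref{eq:column}.

\step{Step 7: conclusion.}
The last $D$ columns of $G$ are independent of each other and of $G_0$. Step~3 and \eqref{eq:column} give
\[
\Pp(\mathcal E_1)\le e^{-\rho^2/2}+e^{-\delta nkD}\le\exp(-mn/t^C).
\]
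The prefactor in \eqref{eq:rotate} has logarithm at most $Cm+n^2=mn(C/n+e^{-\ell})$. For $C_0$ large, this is less than half of $mn/t^C$. Since $t\asymp\sqrt\ell$, the theorem follows.
\end{proof}

\subsection{Frames with Many Vectors}

When $n<\ell^{C_0}$, powers of $n$ can be absorbed into $\ell^C$. We can then plant empty caps directly.

\begin{theorem}\label{thm:many}
The conclusion of Theorem~\ref{thm:main}(2) holds if $n<\ell^{C_0}$.
\end{theorem}

\begin{proof}
Choose $h$ with $mA=\theta:=\theta_*-s$, where $A=A(h)$. Put $\eps:=1/\ell$, $m':=(1+4\eps)m$ and $R:=\lceil2n\ell\rceil$, and write $\psi(w,w'):=\sigma(\scap_h(w)\cap\scap_h(w'))$.

\step{Step 1: one pair of caps.}
We have $m'A\le\theta+4n$. Also $\lambda\ge\log\tau\ge(\log n)/(2C_0)$, so $\log(m'A)\le\beta\lambda$ with $\beta:=2C_0+1$. If the angle $\phi$ between $w$ and $w'$ satisfies $c_0T_h\phi>\beta\lambda$, then $m'\psi\le1$ by \eqref{eq:psi}, and so $e^{m'\psi}\le1+2m'\psi$. The remaining angles are covered by Lemma~\ref{lem:near}. Since $\int\psi(w,w')\,d\sigma(w')=A^2$, we obtain
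\[
\int e^{m'\psi(w,w')}\,d\sigma(w')\le1+\zeta,\qquad\zeta:=4\theta A+e^{-s+C\omega}.
\]
Set $k:=\lfloor\eps/(40R\zeta)\rfloor$. Then $kA\le\eps$ and $k\le e^\ell$. Since $\theta A\le\ell^C/m$, we also have $k\ge1$ once $s/\omega$ exceeds a large constant.

\step{Step 2: a family of good tuples.}
Let $W=(w_1,\dots,w_k)\sim\sigma^k$. The variable
\[
\Psi(W):=\int\exp\Bigl(m'\sum_j\psi(w,w_j)\Bigr)d\sigma(w)
\]
is at least $1$ and has mean at most $(1+\zeta)^k\le1+2k\zeta$. So $\Psi(W)\le1+8k\zeta$ with probability at least $3/4$.

Suppose that some cap of height $h$ contains $R$ of the $w_j$, and let $y$ be the point of their convex hull closest to the origin. Then $\|y\|\ge h$, and all $R$ points lie in $\scap_h(y/\|y\|)$. By Carath\'eodory's theorem in the supporting hyperplane at $y$, the point $y$ is already the closest point of the hull of at most $n$ of them. A union bound over these subsets, and over $R-n$ further points, shows that this happens with probability at most $nk^n(kA)^{R-n}\le1/4$.

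Let $\mathcal W$ be the set of tuples with $\Psi(W)\le1+8k\zeta$ and with fewer than $R$ points in every cap of height $h$. Then $\Pi:=\sigma^k(\,\cdot\mid\mathcal W)\le2\sigma^k$.

\step{Step 3: planting.}
Apply Lemma~\ref{lem:plant} with $X_i=u_i$ and $E_i(W)=\bigcup_j\scap_h(w_j)$. If $\mu_{n,m}\ge h$, then each of the $k$ caps contains some $u_i$. For $W\in\mathcal W$ each $u_i$ lies in fewer than $R$ of them, so we may take $z=k/R$. The double integral in the lemma is at most $2\sup_{\mathcal W}\Psi^k\le2e^{8k^2\zeta}$. Therefore
\[
\Pp\{\mu_{n,m}\ge h\}\le\sqrt2\exp\Bigl(-\frac{\eps k}{4R}+4k^2\zeta\Bigr)\le\sqrt2\exp\Bigl(-\frac{\eps k}{8R}\Bigr).
\]
Each of $n$, $\theta$ and $R$ is at most $\ell^C\le e^{C\omega}$. Hence $\eps k/(8R)\ge\min\{e^{s-C\omega},mn/\ell^C\}$, and a further increase of $C$ absorbs the factor $\sqrt2$.
\end{proof}

\subsection{Sharpness of the Upper Tail}

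\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Choose $h$ with $mA(h)=\theta:=\theta_*-s$, and let $r:=\arccos h$.

\step{Step 1: filling the holes one by one.}
Reserve $N:=\lceil e^{s+C_3\omega}\rceil$ of the points, where $C_3$ is a large constant. If $s\le\log m-C\omega$, then $N\le m/\ell$, and $m_0:=m-N$ satisfies $m_0A(h)\ge\theta-n$. Let $h_1=\cos r_1$ be the height with $mA(h_1)=3\theta_*$. By Lemma~\ref{lem:first}, with probability at least $1/2$, the convex hull of the first $m_0$ points has at most $e^{s+Cn}$ facets of height at most $h$, and none of height at most $h_1$.

On this event, let $w$ be a unit vector outside the caps $\scap_h(u_i)$, $i\le m_0$, and let $u_i$ maximize $\ip{u_i}w$. Then $h_1\le\ip{u_i}w<h$. The vector $w$ lies in the normal cone at $u_i$. It is therefore a conic combination of the unit normals of the facets containing $u_i$, with coefficients summing to at least $1$. Taking the inner product with $u_i$ shows that one of these facets has height less than $h$.

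Thus the uncovered set lies in at most $ne^{s+Cn}$ caps of radius $r_1$. We have $r\le r_1$ and $V(r_1)\le6V(r)$. By a packing argument and \eqref{eq:doubling}, each of these caps is covered by at most $V(2r_1)/V(r/4)\le C^n$ caps of radius $r/2$. For $C_3$ large, there are at most $N$ small caps in total. Assign a different reserved point to each. If every assigned point falls in its cap, then $\mu_{n,m}\ge h$. Hence
\[
\Pp\{\mu_{n,m}\ge h\}\ge\tfrac12\bigl(2^{-n}A(h)\bigr)^N\ge\tfrac12e^{-N(n+\ell)}\ge\exp(-e^{s+C\omega}).
\]

\step{Step 2: imitating a given frame.}
Suppose that $\Theta(F)\le\theta-n$. By \eqref{eq:doubling}, $mV(r-r/\theta)\ge(1-1/\theta)^n\theta\ge\theta-n$. So the caps of radius $r-r/\theta$ around the vectors $f_i$ cover the sphere. If each $u_i$ is within angle $r/\theta$ of $f_i$, then $\mu_{n,m}\ge h$. This has probability
\[
V(r/\theta)^m\ge\bigl(\theta^{-n}A(h)\bigr)^m\ge\exp(-2mn\log m).\qedhere
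\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:caps}}
\label{sec:appendix}

\begin{proof}
Write $T=T_h\ge1$. Project a uniform point of the sphere onto a plane containing the two centers. The projection has a uniform polar angle and an independent length $\varrho$ with $\Pp\{\varrho\ge r\}=(1-r^2)_+^{(n-2)/2}$. On either side of the bisector of the two centers, only the constraint from the farther center matters. Using $1-h^2/\cos^2y=(1-h^2)(1-T^2\tan^2y/n)$, we get
\[
\psi_h(\phi)=\frac{(1-h^2)^{(n-2)/2}}\pi\int_{\phi/2}^\infty f(y)\,dy,\qquad f(y):=\Bigl(1-\frac{T^2\tan^2y}n\Bigr)_+^{(n-2)/2},
\]
where $f(y):=0$ for $y\ge\pi/2$.

We have $f(y)\le e^{-T^2y^2/4}$, and $f\ge c$ on $[0,1/T]$. So $\int_0^\infty f\asymp1/T$. Since $A(h)=\psi_h(0)$, this gives the first estimate in \eqref{eq:cap}. The second follows from the formula for $A'$.

The inequality $\tan^2(y+z)\ge\tan^2y+\tan^2z$, valid for $y,z\ge0$ with $y+z<\pi/2$, implies $f(y+z)\le f(y)f(z)$. Hence $\psi_h(\phi)\le A(h)f(\phi/2)$. This proves the first bound in \eqref{eq:psi}, and also the second when $T\phi\ge2$. When $T\phi\le2$ we have $\int_0^{\phi/2}f\ge c\phi$, so $\psi_h(\phi)\le A(h)(1-cT\phi)$.

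Now let $h$ be admissible. As $A(n^{-1/2})\ge c$, we have $t:=\sqrt n\,h\ge1$, and \eqref{eq:cap} gives
\[
\frac{n-1}2\log\frac1{1-h^2}+\log t=\log\frac1{A(h)}+O(1)\asymp\ell.
\]
Thus $t^2\le C\ell$, and $t^2\asymp\ell$ if $h\le1/2$. If $h>1/2$, then $t^2\asymp n$. In both cases $t\asymp\tau$. The same display and \eqref{eq:lambda} show that $\log(T\lambda)\le C\ell$. Finally, by \eqref{eq:cap} and \eqref{eq:thetastar},
\[
(T\lambda)^{-(n-1)}=\frac{(1-h^2)^{(n-1)/2}}{(t\lambda)^{n-1}}\le C^n\,\frac{\tau^2\lambda\cdot mA(h)}{m(\tau\lambda)^n}\le e^{-\theta_*+C\omega}.\qedhere
\]
\end{proof}

\end{document}
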